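\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\Dg}{\mathscr{D}}
\newcommand{\Cas}{\mathscr{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{A moment--drift duality and the Brownian motions on $\mathrm{SL}(2,\R)$ with an algebraic generalized Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

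\begin{document}
\maketitle

\begin{abstract}
We consider products of random matrices in the continuum limit, that is, Brownian motions with drift on $\mathrm{SL}(n,\R)$, and ask when the generalized Lyapunov exponent $\Lambda(q)$ is an algebraic function. In every dimension we construct a family of anisotropic models in which, up to an explicit factor, the order $q$ of a moment can be exchanged with a drift parameter $r$. When $r$ is an even nonnegative integer, this duality gives the moments of all real orders, at all times, in terms of one finite matrix. The resulting exponents are in general not quadratic. For $n=2$ we prove the converse. If a Brownian motion on $\mathrm{SL}(2,\R)$ is not confined to a proper subgroup, then $\Lambda$ is algebraic on $q\geq0$ if and only if the motion is conjugate to a member of the family with $r$ an even integer. Degenerate noises are included. In particular, the exponent of the Schr\"odinger equation with a Gaussian white noise potential is transcendental at every energy, whereas adding a suitable random mass makes it algebraic at exactly one energy.
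\end{abstract}

\section{Introduction}

Since the work of Tutubalin \cite{Tut65}, the fluctuations of a product of independent random matrices have been studied through the leading eigenvalue of a transfer operator. For matrices close to the identity, the product is described by a Stratonovich equation
\begin{equation}\label{eq:SDE}
\D\Pi_t=\Big(X_0\,\D t+\sum_{a=1}^d X_a\circ\D W_a(t)\Big)\Pi_t\,,\qquad \Pi_0=\mathbf 1_n\,,
\end{equation}
where the $X_a$ are real traceless $n\times n$ matrices and the $W_a$ are independent Wiener processes. Its generalized Lyapunov exponent (GLE), also called the moment Lyapunov exponent \cite{AOP86}, is
\begin{equation}\label{eq:GLE}
\Lambda(q)=\lim_{t\to\infty}\frac1t\ln\,\sup_{|u|=1}\mean{|\Pi_tu|^q},\qquad q\in\R .
\end{equation}
The limit exists by submultiplicativity and is convex in $q$. It does not change when all the $X_a$ are conjugated by one element of $\mathrm{GL}(n,\R)$. For $q\geq0$ it is also the growth rate of $\mean{\|\Pi_t\|^q}$. The GLE governs the fluctuations of localised wave functions \cite{Tex20} and the stretching of material lines in random flows \cite{CDG07,Van10}.

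For $n=2$ the law of \eqref{eq:SDE} depends on nine parameters, three means and six covariances. Comtet, Luck, Texier and Tourigny computed the Lyapunov exponent $\Lambda'(0)$ for the whole family \cite{CLTT13}. Texier \cite{Tex20} derived the differential spectral problem for $\Lambda(q)$; see also \cite{CTT19}. Few solutions of that problem are known. The GLE is quadratic for isotropic models \cite{LeJ85,New86} and for triangular matrices \cite{Tex20}. In discrete time, isotropic ensembles give other closed forms \cite{CN84}, but these become quadratic in the continuum limit. For an anisotropic model without drift, Chetrite, Delannoy and Gaw\k{e}dzki reduced the problem to the Lam\'e equation \cite{CDG07}. Tourigny recently obtained expansions in the anisotropy for related models with $n=2,3$ \cite{Tou25}. Outside the Brownian class, Cauchy disorder leads to a secular equation involving Gamma functions \cite{CTT22}. Finally, for any model, the replica method gives $\Lambda(q)$ at $q=2,4,6,\dots$ from matrices whose size grows with $q$.

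The conclusion of \cite{Tex20} asks for a model with an explicit GLE and non-Gaussian large deviations, and for a solvable model involving all three Iwasawa subgroups. We ask a question about the whole nine-parameter family instead: \emph{for exactly which parameters is $\Lambda$ an algebraic function of $q$?} The answer supplies both kinds of examples. It rests on a symmetry which, unlike the reflection $q\to-2-q$ of \cite{Van10,Tex20}, mixes $q$ with a parameter of the model.

\subsection{Main results}

Let $g>0$, and let $S_t$ be the isotropic Brownian motion in the symmetric traceless matrices,
\[
\mean{\D S_{ij}\,\D S_{kl}}=g\,\big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\tfrac2n\delta_{ij}\delta_{kl}\big)\,\D t .
\]
Let $A_t$ be an independent Brownian motion in the antisymmetric matrices, with arbitrary drift and covariance. Let $B$ be a fixed symmetric traceless matrix. For $r\in\R$, consider the Stratonovich equation
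\begin{equation}\label{eq:family}
\D\Pi_t=\Big(\D S_t+\frac1{2g}\,[B,\D S_t]+\D A_t+\big(r+\tfrac n2\big)B\,\D t\Big)\circ\Pi_t .
\end{equation}
In the language of flows, $B$ correlates the vorticity with the strain, and $r$ sets the mean strain. We write $\mean{\cdots}_r$ for the average in this model and put
\[
\Lambda_0(q)=g\,\frac{n-1}{n}\,q\,(q+n).
\]
The space of homogeneous polynomials of degree $N$ on $\R^n$ is denoted by $\Pol_N$.

\begin{theorem}[Duality]\label{th:dual}
In the model \eqref{eq:family}, for all real $q,r$, all $t\geq0$ and every unit vector $u$,
\begin{equation}\label{eq:duality}
\boxed{\ \e^{-t\Lambda_0(q)}\mean{|\Pi_tu|^q}_r=\e^{-t\Lambda_0(r)}\mean{|\Pi_tu|^r}_q\ }
\end{equation}
If $r$ is an even nonnegative integer, both sides equal $[\e^{tM(q)}|x|^r](u)$, where $M(q)$ is an explicit endomorphism of $\Pol_r$, affine in $q$. In that case $\Lambda(q)-\Lambda_0(q)$ is the largest real eigenvalue of $M(q)$, for every real $q$.
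\end{theorem}

For $n=2$ we use the basis
\[
\Gamma_A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\Gamma_{\widetilde K}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\Gamma_K=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
After a rotation, $B=\omega\Gamma_A$ with $\omega\geq0$. In this basis the driving noise of \eqref{eq:family} has, per unit time,
\begin{equation}\label{eq:family2}
\text{mean}\ \begin{pmatrix}(r+1)\,\omega\\0\\ \alpha\end{pmatrix}
\qquad\text{and covariance}\ \begin{pmatrix}g&0&0\\0&g&-\omega\\0&-\omega&D-g\end{pmatrix},
\end{equation}
where $\alpha\in\R$ and $D\geq g+\omega^2/g$ are arbitrary. For example, $r=2$ and $\alpha=0$ give
\begin{equation}\label{eq:sqrt}
\Lambda(q)=\frac g2\,q(q+2)+\sqrt{D^2+4\omega^2\,q(q+2)}-D .
\end{equation}

We call a model \eqref{eq:SDE} with $n=2$ \emph{full} if $X_0,\dots,X_d$ generate the Lie algebra $\mathfrak{sl}(2,\R)$. A model that is not full is conjugate to a motion in the rotations or in the triangular matrices, the case treated in \cite{Tex20}.

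\begin{theorem}[Classification]\label{th:class}
For a full model on $\mathrm{SL}(2,\R)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\Lambda$ is algebraic on $q\geq0$: some nonzero polynomial in two variables vanishes at $(q,\Lambda(q))$ for all $q\geq0$.
\item[(b)] For large $q$, $\Lambda(q)$ is the sum of a convergent Puiseux series $\sum_{k\leq k_0}c_k\,q^{k/p}$.
\item[(c)] The model is conjugate under $\mathrm{GL}(2,\R)$ to a model \eqref{eq:family2} with $r\in2\mathbb Z$.
\end{itemize}
In case (c), $\Lambda$ is a polynomial on $q\geq0$ if and only if $\omega=0$ or $r\in\{0,-2\}$. It then equals $\frac g2q(q+2)$ there.
\end{theorem}

As an application, consider the mixed model of Hagendorf and Texier \cite{HT08}, which \cite{Tex20} suggests as a candidate for solvability:
\begin{equation}\label{eq:mixed}
-\psi''+(m^2+m'+V)\,\psi=E\,\psi .
\end{equation}
Here $m$ and $V$ are independent Gaussian white noises of strengths $g\geq0$ and $\sigma\geq0$, with $\mean m=\mu g$ and $\mean V=0$. The equation stands for the Stratonovich system $\psi'=m\psi+\chi$, $\chi'=(V-E)\psi-m\chi$.

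\begin{corollary}\label{cor}
Let $E\in\R$, and assume that $\sigma>0$ or $gE\neq0$. The GLE of \eqref{eq:mixed} is algebraic on $q\geq0$ if and only if
\[
g>0,\qquad \sigma>0,\qquad E=\frac{\sigma}{4g},\qquad \mu\ \text{is an odd integer}.
\]
In particular it is transcendental for the Halperin model ($g=0$) at every energy, and for the supersymmetric model ($\sigma=0$) at every nonzero energy.
\end{corollary}

\subsection{Outline}

Section~\ref{sec:transfer} introduces the transfer operator. Section~\ref{sec:dual} proves the duality and works out the first solvable cases. Section~\ref{sec:cont} shows that analytic continuations of the GLE remain eigenvalues. Section~\ref{sec:class} combines this fact with an analysis at large $q$ to prove the classification. Section~\ref{sec:concl} lists what remains open.

\section{The transfer operator}\label{sec:transfer}

To a matrix $X$ we associate the vector field $\Dg_X=(Xx)\cdot\nabla$ on $\R^n$. The process $\Pi_tx$ has the generator
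\begin{equation}\label{eq:gen}
\Lg=\frac12\sum_{a\geq1}\Dg_{X_a}^2+\Dg_{X_0}.
\end{equation}
It preserves the even homogeneous functions of degree $q\in\mathbb C$. We write such a function as $|x|^qf(u)$ with $u=x/|x|$, and denote by $\Lg_q$ the induced operator on $f$. The transfer operator is
\[
[T_q(t)f](u)=\mean{|\Pi_tu|^q\,f\big(\Pi_tu/|\Pi_tu|\big)}.
\]
It defines a strongly continuous semigroup on the even continuous functions on the sphere. For smooth $f$, the function $T_q(t)f$ is a smooth solution of $\partial_t\Phi=\Lg_q\Phi$ with $\Phi|_{t=0}=f$, and by It\^o's formula it is the only one. For real $q$ the semigroup is positive. Hence $\|T_q(t)\|=\sup T_q(t)1$, and its growth bound is $\Lambda(q)$.

We use the replica method in the following form.

\begin{lemma}\label{lem:replica}
If $N\geq0$ is an even integer, then $\Lambda(N)$ is an eigenvalue of $\Lg$ on $\Pol_N$, and no eigenvalue on $\Pol_N$ has a larger real part.
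\end{lemma}

\begin{proof}
The space $\Pol_N$ is invariant and contains $|x|^N$, which equals $1$ on the sphere. The restriction of $T_N(t)$ to $\Pol_N$ therefore has the same norm as $T_N(t)$. It preserves the cone of nonnegative polynomials, which is closed and pointed and has nonempty interior. The Perron--Frobenius theorem for cones gives the result.
\end{proof}

\section{The duality}\label{sec:dual}

\subsection{Proof of Theorem \ref{th:dual}}

After a rotation, $B=\mathrm{diag}(B_1,\dots,B_n)$. Put $L_{ij}=x_j\partial_i-x_i\partial_j$, and let $\Delta_S=\sum_{i<j}L_{ij}^2$ be the Laplacian of the sphere. These operators act on $f$ in a way that does not depend on $q$. Put also $h(u)=u\cdot Bu$ and $\mathscr V=(Bu-hu)\cdot\nabla$. In degree $q$,
\begin{equation}\label{eq:polar}
\Dg_B=q\,h+\mathscr V,\qquad |x|^2\Delta=\Delta_S+q(q+n-2).
\end{equation}

Write $S_t=\sum_aS_aW_a(t)$ and $C_a=[B,S_a]/(2g)$. Let $\Lg_A$ be the generator associated with $A_t$; it is a polynomial in the $L_{ij}$. The generator of \eqref{eq:family} is
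\begin{equation}\label{eq:split}
\frac12\sum_a\Dg_{S_a}^2+\sum_a\Dg_{S_a}\Dg_{C_a}+\frac12\sum_a[\Dg_{C_a},\Dg_{S_a}]+\frac12\sum_a\Dg_{C_a}^2+\Lg_A+\big(r+\tfrac n2\big)\Dg_B .
\end{equation}
We compute the four sums in degree $q$. The covariance of $S$ gives for the first one
\[
\frac g2\Big[|x|^2\Delta+\big(1-\tfrac2n\big)q(q-1)+\big(n+1-\tfrac2n\big)q\Big]=\frac g2\Delta_S+\Lambda_0(q).
\]
Only the off-diagonal entries of $S$ contribute to the others. For the entry $i<j$,
\[
\Dg_{S_a}=\sqrt g\,(x_j\partial_i+x_i\partial_j),\qquad \Dg_{C_a}=\frac{B_i-B_j}{2\sqrt g}\,L_{ij}.
\]
The second sum is thus $\frac12\sum_{i\neq j}B_i\,(L_{ij}+2x_i\partial_j)L_{ij}$. In degree $q$ we have $\sum_j\partial_jL_{ij}=(q+n-2)\partial_i-x_i\Delta$. With \eqref{eq:polar}, the second sum becomes
\[
\frac12\sum_{i<j}(B_i+B_j)L_{ij}^2+(q+n-2)\,\mathscr V-h\,\Delta_S .
\]
Since $\tr B=0$, the third sum is $\frac12\sum_{i<j}(B_i-B_j)(x_j\partial_j-x_i\partial_i)=-\frac n2\Dg_B$. The fourth is $\sum_{i<j}(B_i-B_j)^2L_{ij}^2/(8g)$. Adding up, and showing the drift parameter as a superscript,
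\begin{equation}\label{eq:symmetric}
\boxed{\ \Lg^{(r)}_q-\Lambda_0(q)=\mathscr A-h\,\Delta_S+(q+r+n-2)\,\mathscr V+q\,r\,h\ }
\end{equation}
where
\begin{equation}\label{eq:A}
\mathscr A=\Lg_A+\frac12\sum_{i<j}\Big[g+B_i+B_j+\frac{(B_i-B_j)^2}{4g}\Big]L_{ij}^2
\end{equation}
depends on neither $q$ nor $r$. The right-hand side of \eqref{eq:symmetric} is symmetric in $(q,r)$. The two sides of \eqref{eq:duality} thus solve the same Cauchy problem, and they are equal.

Now let $r\geq0$ be even. The dual operator $\Lg_r^{(q)}-\Lambda_0(r)$ preserves $\Pol_r$. We call its restriction $M(q)$; it has the form $M(0)+q\,\Dg_B$. Lemma~\ref{lem:replica}, applied to the dual model, completes the proof. \qed

\paragraph{Remark.} The form of \eqref{eq:family} is suggested by the spectrum generating relation of Branson, \'Olafsson and \O rsted \cite{BOO96}. Here it says that $\Dg_B$ is obtained from multiplication by $h$ by applying $\frac14[\Delta_S,\cdot\,]+q+\frac n2$. Applying this operation twice, with parameters $q$ and $r$, gives a result symmetric in the two.

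\subsection{Illustration 1: $r=2$ in any dimension}

Let $D$ be at least as large as all the brackets in \eqref{eq:A}. We can then choose $A_t$, with independent centred entries above the diagonal, so that $\mathscr A=\frac D2\Delta_S$. Note that $D\geq2B_i$ for all $i$. For $f=\sum_ic_iu_i^2$ we have $\Delta_Sf=2\sum_ic_i-2nf$ and $\mathscr Vf=2\sum_iB_ic_iu_i^2-2hf$. For $r=2$ the operator \eqref{eq:symmetric} therefore acts by
\begin{equation}\label{eq:jump}
c_i\ \longmapsto\ (D-2B_i)\sum_j(c_j-c_i)+2qB_i\,c_i .
\end{equation}
If $D>2\max_iB_i$, it follows that $\lambda=\Lambda(q)-\Lambda_0(q)$ is the largest real root of
\begin{equation}\label{eq:secular}
\sum_{i=1}^n\frac{D-2B_i}{\lambda+n(D-2B_i)-2qB_i}=1 .
\end{equation}
Indeed, at that root the summands are positive and form an eigenvector of \eqref{eq:jump}.

The whole process can be identified. Let $I_t$ be the Markov chain on $\{1,\dots,n\}$ that starts at $i$ with probability $u_i^2$ and jumps from $i$ to each other state at rate $D-2B_i$. Let $W$ be an independent Wiener process. Then
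\begin{equation}\label{eq:law}
\big(\ln|\Pi_tu|\big)_{t\geq0}\ \overset{\text{law}}{=}\ \Big((n-1)g\,t+\sqrt{2g\,\tfrac{n-1}{n}}\;W(t)+2\int_0^tB_{I_s}\,\D s\Big)_{t\geq0}.
\end{equation}
To see this, note that the joint Laplace transform of the increments on the left is
\[
[T_{q_1}(t_1)\,T_{q_2}(t_2-t_1)\cdots1](u).
\]
Each factor acts through \eqref{eq:jump}, which is the Feynman--Kac generator of $2q\int B_{I_s}\D s$, and through the scalar $\Lambda_0(q)$, which is that of the Gaussian part. For $n=2$ the last term of \eqref{eq:law} is a telegraph process.

\subsection{Illustration 2: the group $\mathrm{SL}(2,\R)$}\label{subsec:sl2}

With coordinates $(x,y)$ on the plane, put
\[
\sH=x\partial_x-y\partial_y,\quad \sE=x\partial_y,\quad \sF=y\partial_x,\quad \sS=\sE+\sF,\quad \sK=\sE-\sF .
\]
The fields $\sH,\sS,\sK$ correspond to $\Gamma_A,\Gamma_{\widetilde K},\Gamma_K$. We have $[\sE,\sF]=\sH$ and $[\sK,\sS]=2\sH$. The Casimir operator
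\[
\Cas=\sH^2+2(\sE\sF+\sF\sE)=\sH^2+\sS^2-\sK^2
\]
equals $q(q+2)$ in degree $q$. From now on we write $\nu=q+1$. With $s=D-2\omega\geq0$, the generator of \eqref{eq:family2} reads
\begin{equation}\label{eq:normal}
\Lg=\frac g2\,\Cas+\frac s2\,\sK^2+\alpha\,\sK+\omega\,(r\,\sH-2\,\sF\sK).
\end{equation}
Hence $M(q)=\frac s2\sK^2+\alpha\sK+\omega(q\sH-2\sF\sK)$ on $\Pol_r$. For $r=2$, in the basis $(x^2,xy,y^2)$,
\[
M(q)=\begin{pmatrix}2\omega\nu-D&\alpha&D-2\omega\\-2\alpha&-2D&2\alpha\\D+2\omega&-\alpha&-2\omega\nu-D\end{pmatrix}.
\]
Thus $\Lambda(q)=\frac g2q(q+2)+\lambda$, where $\lambda$ is the largest real root of
\begin{equation}\label{eq:cubic}
\boxed{\ (\lambda+2D)\big[\lambda(\lambda+2D)-4\omega^2q(q+2)\big]+4\alpha^2\lambda=0\ }
\end{equation}
For $\alpha=0$ this is \eqref{eq:sqrt}.

\paragraph{Negative $r$.} Reversing the order of the increments shows that, at fixed $t$, the matrix $\Pi_t^{-1}$ is distributed as the solution of \eqref{eq:SDE} with drift $-X_0$. In $\mathrm{SL}(2,\R)$ we have $\|\Pi_t^{-1}\|=\|\Pi_t\|$. The GLE on $q\geq0$ is therefore invariant under $(r,\alpha)\to(-2-r,-\alpha)$. Together with Theorem~\ref{th:dual}, this proves (c)$\Rightarrow$(a) in Theorem~\ref{th:class}.

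\paragraph{The polynomial cases.} If $\omega=0$ or $r=0$, the operator \eqref{eq:symmetric} annihilates the constants, so $\Lambda=\Lambda_0$. Now let $\omega>0$ and let $r\geq2$ be even. Perturbation theory about the simple top eigenvalue of $q\omega\sH$, whose eigenvector is $x^r$, gives
\[
\Lambda(q)-\Lambda_0(q)=\omega rq-\frac{sr}2+O(1/q).
\]
When $s=0$, the next term is $-\alpha^2r/(2\omega q)$. If $\Lambda$ is a polynomial on $q\geq0$, then $\Lambda(0)=0$ forces $s=0$, and then $\alpha=0$. But $s=0$ means $\omega=g$ and $D=2g$, so the noise and the drift lie in the span of $\sH$ and $\sF$, and the model is not full. With the symmetry $r\to-2-r$, this proves the last assertion of Theorem~\ref{th:class}.

\section{Analytic continuation in $q$}\label{sec:cont}

In the rest of the paper, $n=2$ and the model is full. Let $\Sigma_q$ be the spectrum of the generator of $T_q(t)$.

\begin{lemma}\label{lem:spec}
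\begin{itemize}
\item[(i)] $\Sigma_q$ consists of eigenvalues $\lambda$ with $\re\lambda\leq\Lambda(\re q)$. For real $q$ it contains $\Lambda(q)$.
\item[(ii)] Let $q(\zeta)$ and $\lambda(\zeta)$ be holomorphic on a connected open set. If $\lambda(\zeta)\in\Sigma_{q(\zeta)}$ on a segment, then this holds on the whole set.
\item[(iii)] Let $N\geq0$ be even. Every $\lambda\in\Sigma_{-N-2}$ with $\re\lambda>0$ is an eigenvalue of $\Lg$ on $\Pol_N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrices $X_a$ with $a\geq1$, together with their iterated brackets with $X_0,\dots,X_d$, span a nonzero ideal of $\mathfrak{sl}(2,\R)$, hence the whole algebra. By H\"ormander's theorem, $\Pi_t$ has a density for $t>0$. All moments of $\|\Pi_t\|$ are finite. So $T_q(t)$ is a norm limit of operators in which this density is replaced by a smooth function of compact support. These operators are bounded from $C^0$ to $C^1$, and $T_q(t)$ is therefore compact.

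The generator of a compact semigroup has compact resolvent. If the semigroup is also positive and has a finite growth bound, that bound belongs to the spectrum \cite[Chapters II, IV and VI]{EN00}. Here the bound is finite, by Jensen's inequality and $|\Pi_tu|^q\geq\|\Pi_t\|^{-|q|}$. Finally, $\|T_q(t)\|\leq\|T_{\re q}(t)\|$ gives the bound on $\re\lambda$.

(ii) It suffices to work on a relatively compact subdomain. For $\lambda_0$ large enough, the resolvent $G(q)=\int_0^\infty\e^{-\lambda_0t}T_q(t)\,\D t$ is compact and holomorphic there. We have $\lambda\in\Sigma_q$ exactly when $1-(\lambda_0-\lambda)G(q)$ is not invertible. By the analytic Fredholm theorem, this happens either on a discrete set of $\zeta$ or for all $\zeta$.

(iii) Let $f=\sum_kf_k\,\e^{2\mathrm ik\theta}$ be an eigenfunction, where $u_\theta=(\cos\theta,\sin\theta)$. The integral over the circle of a function of degree $-2$ is invariant under the group. Hence
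\[
f\longmapsto\int_0^\pi\det(\,\cdot\,,u_\theta)^N f(u_\theta)\,\D\theta\ \in\Pol_N
\]
commutes with the group action. If the image of $f$ is nonzero, we are done. Otherwise $f_k=0$ for $|k|\leq N/2$. The functions of degree $-N-2$ with this property form the sum of two representations of the discrete series. They carry the invariant norm \cite{Bar47,GGV66}
\[
\|f\|_*^2=\sum_{|k|>N/2}\frac{\Gamma(|k|-N/2)}{\Gamma(|k|+N/2+1)}\,|f_k|^2 .
\]
The weights are bounded, so the invariance extends to continuous $f$. An average of isometries is a contraction, whence $|\e^{\lambda t}|\leq1$. This contradicts $\re\lambda>0$.
\end{proof}

A continuous algebraic function coincides for large $q$ with a single branch, so (a)$\Rightarrow$(b) is Puiseux's theorem. It remains to prove (b)$\Rightarrow$(c), and \emph{we assume (b) until the end of Section~\ref{subsec:typeI}}. We re-expand the series in powers of $\zeta=\nu^{1/p}$; it converges for all large complex $\zeta$. Lemma~\ref{lem:spec} then gives
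\begin{equation}\label{eq:principle}
\text{every continuation of $\Lambda$ around $\nu=\infty$ takes its values in $\Sigma_{\nu-1}$.}
\end{equation}

\section{The classification}\label{sec:class}

\subsection{Three normal forms}

The diffusion of the direction is described by the binary quartic
\[
P(x,y)=\sum_{a\geq1}\det(\mathbf x,X_a\mathbf x)^2,\qquad \mathbf x=(x,y).
\]
It is nonnegative, and it is nonzero because the model is full. The linear map from the six-dimensional space of covariances to the five-dimensional space of quartics is onto, and its kernel corresponds to $\Cas$. So $P$ determines $\sum_a\Dg_{X_a}^2$ up to a multiple of $\Cas$. The operators $\sH^2$, $\sE^2$, $\sF^2$, $\sK^2$ give $4x^2y^2$, $x^4$, $y^4$, $(x^2+y^2)^2$ respectively.

Write $P$ as a product of two nonnegative quadratic forms. If they are not proportional, their sum is definite and they can be diagonalised simultaneously. After a conjugation, we are in one of three cases.
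\begin{itemize}
\item Type I: $P=s_+x^4+4b\,x^2y^2+s_-y^4$, with $s_\pm\geq0$, $b>0$ and $s_+s_-<4b^2$.
\item Type II: $P=s\,(x^2+y^2)^2$, with $s>0$.
\item Type III: $P=s\,x^4$, with $s>0$.
\end{itemize}

For even $q$ we give $\Pol_q$ the orthonormal basis $e_j=\binom qj^{1/2}x^{q-j}y^j$, $0\leq j\leq q$. Then
\begin{equation}\label{eq:spin}
\sH e_j=(q-2j)\,e_j,\qquad \sE e_j=\sqrt{j(q-j+1)}\;e_{j-1},\qquad \sF=\sE^{\mathrm T}.
\end{equation}
Below, $c$ and $C$ denote positive constants independent of $q$.

\subsection{Type III}

Every noise field is a multiple of $\sE$, so $\Lg=\frac s2\sE^2+\beta\sH+\alpha_+\sE+\alpha_-\sF$. Fullness gives $\alpha_-\neq0$. We first show that $\Lambda(q)$ is of order $q^{4/3}$, a behaviour known for the Halperin model \cite{FLRT18}.

Let $\lambda_j$ be the eigenvalues of $\Lg$ on $\Pol_q$. A diagonal conjugation replaces $(\sE,\sF)$ by $(q^{-1/3}\sE,\,q^{1/3}\sF)$, so $|\lambda_j|\leq Cq^{4/3}$. Only words with as many factors $\sE$ as $\sF$ have a nonzero trace. Therefore $\tr\Lg=0$ and, for large $q$,
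\[
\tr\Lg^3=\tfrac32\,s\,\alpha_-^2\,\tr(\sE^2\sF^2)+O(q^4)\geq c\,q^5 .
\]
From $\tr\Lg=0$ and Lemma~\ref{lem:replica} we get $\sum_j|\re\lambda_j|\leq2\nu\Lambda(q)$. Since $|\re(\lambda^3)|\leq3|\lambda|^2|\re\lambda|$, it follows that $\Lambda(q)\geq c\,q^{4/3}$.

The leading term of the Puiseux series is thus a positive multiple of $\nu^{4/3}$. Continue the series to the ray $\arg\nu=3\pi/2$. On this ray $\nu^{4/3}>0$, so the real part tends to $+\infty$, whereas $\re q=-1$. This contradicts \eqref{eq:principle} and Lemma~\ref{lem:spec}(i). Type III does not occur.

\subsection{Type II}

After a rotation, $\Lg=\frac g2\Cas+\frac s2\sK^2+\alpha\sK+\beta\sH$, with $g\geq0$ and $\beta\geq0$. If $\beta=0$, fullness gives $g>0$. This is \eqref{eq:normal} with $\omega=0$, so (c) holds. Suppose that $\beta>0$, and put $\lambda(q)=\Lambda(q)-\frac g2q(q+2)$.

For even $q$, let $v\in\Pol_q$ be a unit eigenvector for $\Lambda(q)$, and let $\bar h=(v,\sH v)$. Then $\lambda=\beta\bar h-\frac s2\|\sK v\|^2$. The relation $[\sK,\sS]=2\sH$ gives $|\bar h|\leq\|\sK v\|\,\|\sS v\|$. The Casimir identity gives $\|\sS v\|^2\leq\nu^2-\bar h^2\leq2\nu(\nu-\bar h)$. If $\bar h\geq\nu/2$, we deduce
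\[
\lambda\leq\beta\nu-\beta(\nu-\bar h)-\frac{s\,\nu}{16(\nu-\bar h)}\leq\beta\nu-\frac12\sqrt{\beta s\nu}.
\]
If $\bar h<\nu/2$, then $\lambda\leq\beta\nu/2$.

For a lower bound, note that in the angular variable
\[
\Lg_q-\tfrac g2q(q+2)=\tfrac s2\,\partial_\theta^2+(\alpha-\beta\sin2\theta)\,\partial_\theta+q\beta\cos2\theta .
\]
In the Feynman--Kac formula, keep only the paths that stay in $|\theta|<\delta$. This gives $\lambda(q)\geq q\beta\cos2\delta-C_\delta$ for every small $\delta>0$.

The two bounds show that the leading term of the Puiseux series of $\beta\nu-\lambda$ is $c\,\nu^\rho$, with $c>0$ and $\frac12\leq\rho<1$. One turn around infinity multiplies this term by $\e^{2\pi\mathrm i\rho}$, whose real part is less than $1$. For large real $q$ we obtain an element of $\Sigma_q$ with real part larger than $\Lambda(q)$, which is impossible. Hence $\beta=0$.

\subsection{Type I}\label{subsec:typeI}

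The generator is
\begin{equation}\label{eq:typeI}
\Lg=\frac\kappa2\,\Cas+\frac b2\,\sH^2+\frac{s_+}2\,\sE^2+\frac{s_-}2\,\sF^2+\beta\,\sH+\alpha_+\sE+\alpha_-\sF .
\end{equation}
A diagonal conjugation multiplies $s_+$ and $s_-$ by reciprocal factors, so we may assume that $s_++s_-<4b$. The exchange of $x$ and $y$ swaps the indices $\pm$ and reverses $\beta$, so we may assume that $\beta\geq0$. Positivity of the covariance gives $4\kappa^2\leq s_+s_-$, hence $|\kappa|<b$. Fullness gives
\begin{equation}\label{eq:full}
(s_+,\alpha_+)\neq(0,0)\qquad\text{and}\qquad(s_-,\alpha_-)\neq(0,0).
\end{equation}
Define
\begin{gather*}
g=\kappa+b>0,\qquad \omega=\tfrac12\sqrt{4b^2-s_+s_-}>0,\qquad r=\frac\beta\omega-1\geq-1,\\
\tau=\frac{s_-}{2b+2\omega},\qquad \tau'=\frac{s_+}{2b+2\omega},\qquad \eta=\frac{\alpha_-+\tau\alpha_+}{2\omega}.
\end{gather*}
Then $s_+\tau=s_-\tau'=2b-2\omega$. The number $\tau$ is the smallest root of $s_+z^2-4bz+s_-$, which is negative at $z=1$. So $0\leq\tau<1$, and likewise $0\leq\tau'<1$.

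Put $\sK_\tau=\sE-\tau\sF$. Using $\sE\sF+\sF\sE=\frac12(\Cas-\sH^2)$ and $\sF\sE=\frac14(\Cas-\sH^2)-\frac12\sH$, we rewrite \eqref{eq:typeI} as
\begin{equation}\label{eq:typeIbis}
\Lg=\frac g2\,\Cas+\frac{s_+}2\,\sK_\tau^2+\alpha_+\sK_\tau+\omega\big[r\,\sH-2\,\sF(\sK_\tau-\eta)\big].
\end{equation}
This identity holds for either sign of $\beta$. If $\tau>0$ and $\eta=0$, the diagonal conjugation $(\sE,\sF)\to(\sqrt\tau\,\sE,\,\sF/\sqrt\tau)$ turns it into \eqref{eq:normal}. The generator determines the mean and the covariance, so the model is then of the form \eqref{eq:family2}. Since we may also exchange $x$ and $y$, assertion (c) follows from the condition
\begin{equation}\label{eq:criterion}
\boxed{\ \beta/\omega\ \text{is an odd integer, and}\quad
\begin{cases}s_->0,\ \ \alpha_-+\tau\alpha_+=0&\text{or}\\ s_+>0,\ \ \alpha_++\tau'\alpha_-=0.\end{cases}}
\end{equation}
We derive \eqref{eq:criterion} from (b) in five steps.

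\subsubsection*{Step 1. The top of the spectrum for large even $q$}

We use the Holstein--Primakoff limit \cite{HP40}. On sequences $(v_j)_{j\geq0}$, let $(av)_j=\sqrt{j+1}\,v_{j+1}$ and $(a^\dagger v)_j=\sqrt j\,v_{j-1}$. On the generating function $\sum_jv_jz^j/\sqrt{j!}$, these operators act as $\partial_z$ and $z$. Let $\Omega_\tau$ be the sequence with generating function $\e^{\tau z^2/2}$. It is nonnegative and decays exponentially.

\begin{lemma}\label{lem:HP}
Let $q\to\infty$ through even integers, and let $\lambda_q=\frac g2\nu^2+\xi\nu+o(\nu)$, with $\xi\in\mathbb C$, be eigenvalues of $\Lg$ on $\Pol_q$. Then, for some integer $\ell\geq0$,
\begin{equation}\label{eq:levels}
\xi=\omega\,(r-2\ell)\qquad\text{or}\qquad\xi=-\omega\,(r+2+2\ell).
\end{equation}
Left eigenvectors $v$, normalised by $\max_j|v_j|=1$, satisfy $|v_j|\leq C\e^{-c\min(j,q-j)}$. If $\xi$ is not of the second form, then along a subsequence $v_j\to v^\infty_j$ for each $j$, and $(a-\tau'a^\dagger)^\ell v^\infty$ is a nonzero multiple of $\Omega_{\tau'}$.
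\end{lemma}

\begin{proof}
Put $n_j=j(q-j)/q$. By \eqref{eq:spin}, row $j$ of the matrix $(\Lg^{\mathrm T}-\frac g2\nu^2)/q$ has the entries
\begin{equation}\label{eq:row}
\tfrac{s_+}2n_j+O(1),\quad O(1),\quad -2b\,n_j+O(1),\quad O(1),\quad \tfrac{s_-}2n_j+O(1)
\end{equation}
in the columns $j-2,\dots,j+2$, and no others. The errors are uniform in $j$. We have $s_++s_-<4b$ and $n_j\geq\frac12\min(j,q-j)$. So there are $j_0$ and $\varrho<1$ such that
\[
|v_j|\leq\varrho\max_{|i-j|\leq2}|v_i|\qquad\text{whenever }\min(j,q-j)\geq j_0 .
\]
Iterating gives the exponential bound. Along a subsequence, $v_j$ and $v_{q-j}$ converge for every $j$. The two limit sequences decay exponentially, and at least one of them is nonzero.

For fixed indices, $\sE/\sqrt q\to a$ and $\sF/\sqrt q\to a^\dagger$. The first limit $v^\infty$ therefore satisfies
\[
\mathscr Hv^\infty=(\xi+b-\beta)\,v^\infty,\qquad \mathscr H=-2b\,a^\dagger a+\frac{s_-}2a^2+\frac{s_+}2a^{\dagger2}.
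\]
Put $\hat a=a-\tau'a^\dagger$. A direct computation gives $[\mathscr H,\hat a]=2\omega\hat a$, so $\hat a$ raises eigenvalues by $2\omega$. It also preserves exponential decay. On exponentially decaying sequences,
\[
\re\,(v,\mathscr Hv)\leq-2b\,\|av\|^2+\frac{s_++s_-}2\,\|av\|\,\|a^\dagger v\|\leq b\,\|v\|^2 .
\]
Hence, if $v^\infty\neq0$, there is an $\ell$ with $\hat a^\ell v^\infty\neq0$ and $\hat a^{\ell+1}v^\infty=0$. The kernel of $\hat a$ is spanned by $\Omega_{\tau'}$, and $\mathscr H\Omega_{\tau'}=(b-\omega)\Omega_{\tau'}$. Thus $\xi=\beta-\omega-2\ell\omega$, which is the first form.

The second limit obeys the same equation with $s_\pm$ swapped and $\beta$ reversed. If it is nonzero, $\xi$ is of the second form.
\end{proof}

\subsubsection*{Step 2. The parameter $r$ is a nonnegative integer}

Let $q$ be even. Gershgorin's theorem and \eqref{eq:row} give $\Lambda(q)\leq\frac g2\nu^2+C\nu$. For a lower bound, apply $\Lg$ to $F=x^q+y^q$. The terms containing $s_\pm$ are nonnegative, and both $|x^{q-1}y|$ and $|xy^{q-1}|$ are at most $F$. So $\Lg F\geq(\frac g2\nu^2-C\nu)F$, and $\Lambda(q)\geq\frac g2\nu^2-C\nu$.

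The Puiseux series of $(\Lambda-\frac g2\nu^2)/\nu$ therefore contains no positive powers. If $\xi$ is its constant term, then
\[
\Lambda=\frac g2\nu^2+\xi\nu+o(|\nu|)
\]
on every branch and in every direction. By Lemmas~\ref{lem:replica} and \ref{lem:HP}, $\xi$ is one of the numbers \eqref{eq:levels}.

Now make half a turn, to $\nu=-(N+1)$ with $N$ large and even. By \eqref{eq:principle} we obtain an element of $\Sigma_{-N-2}$ equal to
\[
\frac g2(N+1)^2-\xi\,(N+1)+o(N).
\]
Its real part is positive, so by Lemma~\ref{lem:spec}(iii) it is an eigenvalue on $\Pol_N$. Hence $-\xi$ is also one of the numbers \eqref{eq:levels}.

All these numbers are at most $\omega r$, because $r\geq-1$. So $|\xi|\leq\omega r$, and neither $\xi$ nor $-\xi$ is of the second form. Writing $\xi=\omega(r-2\ell)$ and $-\xi=\omega(r-2\ell')$, we find $r=\ell+\ell'$. Thus $r$ is an integer and $0\leq\ell\leq r$.

\subsubsection*{Step 3. Local solutions}

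Write a function of degree $q$ as $x^qf(w)$, with $w=y/x$. Then
\[
\sH=q-2w\partial_w,\qquad \sE=\partial_w,\qquad \sF=qw-w^2\partial_w .
\]
Near $w=0$, define
\[
Q=1+\tau w^2,\qquad \vartheta=\int_0^w\frac{\D w}{Q},\qquad f_0=Q^{(q-r)/2}\,\e^{\eta\vartheta}.
\]
We claim that $f_0^{-1}\Lg f_0=\mathscr M(q)$, where $\Lg$ is taken in degree $q$ and
\begin{equation}\label{eq:Mq}
\mathscr M(q)=\frac g2\,q(q+2)+\frac{s_+}2(\sK_\tau+\eta)^2+\alpha_+(\sK_\tau+\eta)+\omega\big[q\,\sH-2\,\sF(\sK_\tau+\eta)\big]
\end{equation}
is taken in degree $r$.

In degree $q$, conjugation by $Q^{q/2}$ transforms
\[
\sK_\tau\to\partial_\vartheta,\qquad \sH\to\frac{q(1-\tau w^2)-2w\,\partial_\vartheta}{Q},\qquad \sF\to\frac{qw-w^2\partial_\vartheta}{Q}.
\]
A further conjugation by $\e^{\eta\vartheta}$ shifts $\partial_\vartheta$ by $\eta$. The square bracket in \eqref{eq:typeIbis} then becomes
\[
\frac1Q\Big\{qr(1-\tau w^2)-2w\big[r(\partial_\vartheta+\eta)+q\,\partial_\vartheta\big]+2w^2\,\partial_\vartheta(\partial_\vartheta+\eta)\Big\}.
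\]
The square bracket in \eqref{eq:Mq}, conjugated by $Q^{r/2}$, gives the same expression. The other terms clearly agree, and the claim follows.

For generic parameters, the eigenvalue equation of $\Lg$ is a Heun equation \cite{Tur16}, and this conjugation is one of its classical changes of exponents \cite{Mai07}. By Step 2, $\mathscr M(q)$ preserves the polynomials in $w$ of degree at most $r$. From now on we regard it as an $(r+1)\times(r+1)$ matrix. Each of its eigenvectors $p$ gives a local eigenfunction $f_0p$ of $\Lg$, which need not extend to the projective line.

\subsubsection*{Step 4. $\Lambda(q)$ is an eigenvalue of $\mathscr M(q)$}

Take $\lambda_q=\Lambda(q)$ in Lemma~\ref{lem:HP}, and let $v$ be the left eigenvectors along the subsequence given there. For $0\leq i\leq r$, let $\varphi^{(i)}=(\sqrt q\,w)^if_0$. Let $\varphi_j^{(i)}$ be the coefficient of $e_j=\binom qj^{1/2}w^j$ in its Taylor series.

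For $|w|\leq\frac12$ we have $|f_0(w)|\leq C\e^{q|w|^2/2}$. For $j\leq\sqrt q+2$ we have $\binom qj\geq c\,q^j/j!$. Cauchy's inequality on the circle $|w|=\sqrt{j/q}$ and Stirling's formula then give
\begin{equation}\label{eq:phibound}
|\varphi_j^{(i)}|\leq C\,(1+j)^{r+1},\qquad 0\leq j\leq\sqrt q+2 .
\end{equation}
Moreover $\varphi^{(i)}(z/\sqrt q)\to z^i\e^{\tau z^2/2}$ locally uniformly. By dominated convergence,
\[
Z_i:=\sum_{j\leq\sqrt q}v_j\,\varphi_j^{(i)}\ \longrightarrow\ v^\infty\cdot(a^\dagger)^i\Omega_\tau ,
\]
where the dot is the bilinear pairing of sequences.

These limits are not all zero. Indeed, $(a^\dagger-\tau'a)^\ell\Omega_\tau$ is a linear combination of the $(a^\dagger)^i\Omega_\tau$ with $i\leq\ell\leq r$, and
\[
v^\infty\cdot(a^\dagger-\tau'a)^\ell\Omega_\tau=(\hat a^\ell v^\infty)\cdot\Omega_\tau
\]
is a nonzero multiple of $\Omega_{\tau'}\cdot\Omega_\tau\geq1$.

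Let $\widetilde{\mathscr M}$ be the matrix of $\mathscr M(q)$ in the basis $(\sqrt q\,w)^i$. Its entries grow at most polynomially in $q$. By Step 3, $\Lg\varphi^{(i)}=\sum_k\widetilde{\mathscr M}_{ki}\,\varphi^{(k)}$. Multiply the $j$-th coefficient of this identity by $v_j$, and sum over $j\leq\sqrt q$. On Taylor coefficients, $\Lg$ acts by the same pentadiagonal matrix as on $\Pol_q$, with entries $O(q^2)$. The left-hand side is therefore $\Lambda(q)Z_i$, up to a bounded number of terms with $|j-\sqrt q|\leq2$. These terms are $O(\e^{-c\sqrt q})$, by Lemma~\ref{lem:HP} and \eqref{eq:phibound}. The row vector $Z$ thus satisfies
\[
Z\,\big(\Lambda(q)-\widetilde{\mathscr M}\,\big)=O(\e^{-c\sqrt q}).
\]
Multiplying by the adjugate matrix and using that $Z$ has a nonzero limit, we get
\[
\det\big(\Lambda(q)-\mathscr M(q)\big)=O(\e^{-c\sqrt q})
\]
along the subsequence, with a smaller $c$. By (b), this determinant is a convergent Puiseux series. It therefore vanishes for all large $q$.

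\subsubsection*{Step 5. The Wronskian}

Fix a large even $q$. The equation $\Lg f=\Lambda(q)f$ has a nonzero polynomial solution $f$, by Lemma~\ref{lem:replica}. By Step 4 it also has a solution $f_0p$, with $p$ a nonzero polynomial. Let $\mathscr W$ be their Wronskian. Since $f_0'/f_0$ is rational, $\mathscr W/f_0$ is a rational function.

Suppose that $\mathscr W=0$. Then $f_0$ is rational. If $s_-=0$, then $f_0=\e^{\eta w}$ with $\eta=\alpha_-/(2\omega)$, and $\eta\neq0$ by \eqref{eq:full}. This is impossible. So $\tau>0$, and the exponents of $f_0$ at the zeros of $Q$ are
\[
\frac{q-r}2\pm\frac{\mathrm i\,\eta}{2\sqrt\tau}.
\]
They must be integers, so $r$ is even and $\eta=0$. This is the first alternative in \eqref{eq:criterion}.

Suppose that $\mathscr W\neq0$. The terms of $\Lg$ that contain derivatives are
\[
\tfrac12P\,\partial_w^2+\Big[-\tfrac{q-1}4P'-2\beta w+\alpha_+-\alpha_-w^2\Big]\partial_w,\qquad P=s_++4bw^2+s_-w^4 .
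\]
Put $R=(2b+2\omega)(\tau'+w^2)$ and $\eta'=2\alpha_++s_+\eta$. Then
\[
P=QR,\qquad \Big(\ln\frac RQ\Big)'=\frac{8\omega w}{P},\qquad 2(\alpha_+-\alpha_-w^2)=\eta'Q-\eta R .
\]
Abel's formula now gives
\[
\frac{\mathscr W}{f_0}=\text{const}\cdot\frac{R^{(q+r)/2}}{Q}\,\exp\Big(-\eta'\int\frac{\D w}{R}\Big).
\]
If $s_+=0$, then $\eta'=2\alpha_+\neq0$ by \eqref{eq:full}, and this function has an essential singularity at $w=0$. So $s_+>0$, and $R$ has two simple imaginary zeros. As before, rationality requires that $r$ be even and $\eta'=0$. The latter makes $\alpha_+-\alpha_-w^2$ a multiple of $R$, that is, $\alpha_++\tau'\alpha_-=0$. This is the second alternative in \eqref{eq:criterion}, and Theorem~\ref{th:class} is proved. \qed

\paragraph{Remark.} On $\Pol_q$, the operator \eqref{eq:typeI} is a non-Hermitian version of a biaxial spin in a magnetic field. In the Hermitian problem, exact level crossings occur on a lattice of values of the field \cite{KG01}; see also \cite{Gha26}. The integrality of $\beta/\omega$ is the counterpart of the condition on the longitudinal field found there.

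\subsection{Illustration 3: the mixed Schr\"odinger model}

With $(x,y)=(\psi,\chi)$, the generator of \eqref{eq:mixed} is
\[
\Lg=\frac g2\,\sH^2+\frac\sigma2\,\sE^2+\mu g\,\sH-E\,\sE+\sF .
\]
It is full when $\sigma>0$ or $gE\neq0$. For $g=0$ it is of type III, so the GLE is not algebraic. For $g>0$ it is of type I, with
\[
b=\omega=g,\quad \beta=\mu g,\quad s_+=\sigma,\quad s_-=0,\quad \alpha_+=-E,\quad\alpha_-=1,\quad\tau'=\frac{\sigma}{4g}.
\]
For type I we have shown that (b) implies \eqref{eq:criterion}, which implies (c). Condition \eqref{eq:criterion} is invariant under diagonal conjugations and under the exchange of $x$ and $y$, so it can be tested on these parameters directly. It says that $\mu$ is odd, $\sigma>0$ and $E=\sigma/(4g)$. This proves Corollary~\ref{cor}.

At that energy the model is conjugate to \eqref{eq:family2} with $\omega=g$, $D=2g$, $\alpha^2=E$ and $|r+1|=|\mu|$. Let $q\geq0$. For $|\mu|=1$ we get $\Lambda(q)=\frac g2q(q+2)$. The single parameter scaling relation $\Lambda''(0)=\Lambda'(0)$ thus holds exactly, at finite disorder. For $|\mu|=3$ we get $\Lambda(q)=\frac g2q(q+2)+\lambda$, where $\lambda$ is the largest real root of
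\[
(\lambda+4g)\big[\lambda(\lambda+4g)-4g^2\,q(q+2)\big]+\frac\sigma g\,\lambda=0 .
\]
As a check, take $g=1$, $\sigma=4$, $\mu=3$ and $q=4$. The cubic is $\lambda^3+8\lambda^2-76\lambda-384$. It does divide the characteristic polynomial of the $5\times5$ replica matrix $\Lg-12$ on $\Pol_4$.

\section{Conclusion}\label{sec:concl}

The replica method solves every model at special values of $q$. The duality \eqref{eq:duality} converts it into a solution of special models at every value of $q$. For full Brownian motions on $\mathrm{SL}(2,\R)$, this mechanism, combined with conjugation and reversal of the drift, accounts for every algebraic GLE. Table~\ref{tab} summarises the classification.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
Type & Quartic $P$ & $\Lambda$ is algebraic on $q\geq0$\\ \hline
I & $s_+x^4+4bx^2y^2+s_-y^4$ & if and only if \eqref{eq:criterion} holds\\
II & $s(x^2+y^2)^2$ & if and only if the drift is a pure rotation\\
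III & $sx^4$ & never\\ \hline
\end{tabular}
\caption{The full models on $\mathrm{SL}(2,\R)$.}\label{tab}
\end{table}

Several questions remain open.
\begin{itemize}
\item[(i)] For $n\geq3$ we have given algebraic examples, but no classification.
\item[(ii)] Theorem~\ref{th:class} excludes algebraic formulae and convergent Puiseux representations. It does not exclude formulae in terms of special functions.
\item[(iii)] For type I with $r$ a nonnegative integer, the matrix $\mathscr M(q)$ exists even when \eqref{eq:criterion} fails. The difference between $\Lambda(q)$ and its leading eigenvalue should then be a purely non-perturbative effect, of the kind studied in \cite{KSTU18}. We have not computed it.
\item[(iv)] All our results concern the continuum limit. We do not know whether a model of Frisch--Lloyd type, with jumps, has a similar duality.
\end{itemize}

\end{document}
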